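# WHEN ARE THE SLOPES AT A POINT INDEPENDENT? LINES, ELLIPSES, AND THE REPEATED MEDIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mount and Netanyahu (1991) bounded the running time of their repeated median algorithm by $O(n\log n)$ under the hypothesis that the slopes from each data point to the others are independent and identically distributed. We ask which inputs have this property and obtain three results. (1) For independent points from an atomless distribution, the hypothesis holds if and only if the distribution lies on a line or is an affine image of the uniform distribution on a circle. (2) If it is imposed only on the slopes in a fixed open interval of positive probability, however short, the only new solutions are equal mixtures on finitely many parallel lines or homothetic ellipses. (3) Suppose that $n$ points, no three collinear, have slope counts that agree to within $\Delta n$ in every interval. Then an affine map brings them within average distance $O(\Delta)$ of the vertices of a regular $n$-gon of radius one. The linear dependence on $\Delta$ is best possible.

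## 1. Introduction

Let $p_1,\ldots,p_n$ be distinct points in the plane, and let $s_{ij}\in\mathbb R\cup\{\infty\}$ be the slope of the line $p_ip_j$. The slope of the *repeated median* line estimator (Siegel 1982) is

$$\hat\theta=\operatorname*{med}_i\ \operatorname*{med}_{j\ne i}\ s_{ij}.$$

Under duality each point becomes a line, and the $s_{ij}$, $j\neq i$, become the *intersection ordinates* on the $i$-th line. Mount and Netanyahu (1991) compute $\hat\theta$ by counting and sampling these ordinates within a shrinking interval. Their Theorem 4.5 gives a running time of $O(n\log n)$ when the ordinates on each line are independent and identically distributed (i.i.d.). They regard this hypothesis as an idealization, and suggest that it nearly holds once the interval excludes the ordinates due to outliers. Matoušek, Mount, and Netanyahu (1998) later obtained $O(n\log n)$ expected time on all inputs with a more elaborate algorithm, and supported the same bound for a simple one by experiments.

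It does not seem to have been asked which inputs satisfy the hypothesis. Since $\binom n2$ slopes depend on only $2n$ coordinates, one might expect collinear data to be the only example. There is another. By the inscribed angle theorem, a uniform random point of a circle is seen in a uniform random direction from every point of that circle. Call the image of this distribution under a nonsingular affine map an *ellipse law*.

We prove the following.

- Let $p_1,p_2,p_3$ be independent points with a common atomless distribution. Then $s_{12}$ and $s_{13}$ are independent if and only if the distribution lies on a line or is an ellipse law (Corollary 3.7).
- Shrinking the interval adds few examples. Suppose that slopes are observed only in a fixed open interval $J$ of positive probability. Then independence holds exactly for equal mixtures of distributions on parallel lines, or of ellipse laws on homothetic ellipses, in which slopes between different components almost surely avoid $J$ (Theorem 3.6).
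- The characterization is stable for finite sets with no three points collinear. If the slope counts of any two points differ by at most $\Delta n$ in every interval, then an affine image of the set is within average distance $O(\Delta)$ of the regular $n$-gon (Theorem 4.5). This bound is tight (Lemma 5.2).

The closest earlier results concern sets with few slopes. Jamison (1986) showed that $n$ points with no three collinear determine at least $n$ slopes, with equality only for affinely regular polygons. Pilatte (2018) settled the case of $n+1$ slopes for $n\ge7$. Elekes and Szabó (2013) and Solymosi (2022) obtain conics from linearly many slopes, for points on an algebraic curve and in convex position, respectively. All of these results use many exact parallelisms. Our hypothesis is weaker than having nearly the minimum number of slopes: a set with $m$ slopes has $\Delta\le(m-n+1)/n$, whereas $\Delta$ can be $O(1/n)$ with no two slopes equal. In statistics, Kent, Mardia, and Rao (1979) characterize uniformity by a different independence property, among distributions already confined to a circle.

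Two ingredients of our proofs are known. Equation (3.2) belongs to a family of mean value equations solved by Aczél (1985) and by Balogh, Ibrogimov, and Mityagin (2016). Lemma 2.2 is a version for measures of the local uniqueness theorem of Strichartz (1982) for the Radon transform. We prove both in the forms needed here.

Section 2 describes the approach and the tools. Section 3 treats distributions, and Section 4 treats finite sets. Section 5 gives consequences and the tight example, and Section 6 discusses the scope of the results.

## 2. General Approach and Basic Tools

Both main proofs start from one observation. Rotate a line about a data point. The hypothesis tells us how many points it sweeps over, but not from which side. If the line starts as a supporting line, however, they all come from the same side. Thus we know the rank of each extreme point in every direction. When directions are parametrized by the common slope distribution, the extreme points at times $s$ and $s'$ must exchange order at time $(s+s')/2$. This addition law forces them onto a conic, and it remains to show that the other points follow.

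### 2.1. Slope Distributions

Let $\mu$ be a finite atomless Borel measure on the plane. For a point $z$, let $\nu_z$ be the image of $\mu$ under the map taking $w$ to the slope of $zw$. Let $J\subseteq\mathbb R$ be an open interval, possibly unbounded. We call $\mu$ *balanced on $J$* if there is a nonzero measure $\nu$ on $J$ such that $\nu_z|_J=\nu$ for $\mu$-almost every $z$. To *censor* a slope is to replace it by a fixed symbol when it lies outside $J$.

**Lemma 2.1:** Let $p_1,p_2,\ldots$ be independent with atomless distribution $\mu$, and let $\Pr(s_{12}\in J)>0$. The censored slopes $s_{12},s_{13}$ are independent if and only if $\mu$ is balanced on $J$. In that case all the censored slopes at any one point are i.i.d.

**Proof:** For an interval $A\subseteq J$, the covariance of the events $s_{12}\in A$ and $s_{13}\in A$ is the variance of $\nu_{p_1}(A)$. If it vanishes for all $A$ with rational endpoints, then $\mu$ is balanced. Conversely, given $p_1$, the censored slopes at $p_1$ are i.i.d. If $\mu$ is balanced, their law does not depend on $p_1$. ■

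We use the following classical fact. Let $z$ lie on or inside a circle, and consider the lines through $z$ whose directions fill an angle $\alpha$. Apart from $z$ itself, they meet the circle in arcs of total angle $2\alpha$: one arc if $z$ is on the circle, and two if it is inside. Hence, for an ellipse law, $\nu_z$ is the same at every point of the ellipse. It is also unchanged by homotheties, among which we include translations.

### 2.2. Halfplanes

For $z=(\xi,\eta)$ and a slope $x$, define the residual and the open halfplane

$$R_x(z)=\eta-x\xi,\qquad H_x(z)=\{w:R_x(w)>R_x(z)\}.$$

Up to its two boundary lines, the symmetric difference $H_x(z)\,\triangle\,H_{x'}(z)$ consists of the points $w$ for which the slope of $zw$ lies between $x$ and $x'$.

**Lemma 2.2:** Let $\sigma$ be a finite signed measure with compact support, and let $\beta$ be a continuous function on an open interval $X$. Suppose that $\sigma\{R_x>u\}=0$ whenever $x\in X$ and $u\ge\beta(x)$. Then, for each $x\in X$, the restriction of $\sigma$ to $\{R_x>\beta(x)\}$ is zero.

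**Proof:** Call a smooth function $\varphi$ admissible for $x$ if it vanishes on $(-\infty,\beta(x)+\varepsilon]$ for some $\varepsilon>0$. We claim that

$$\int \xi^k\varphi(\eta-x\xi)\,d\sigma=0$$

for all $k\ge0$, all $x\in X$, and all $\varphi$ admissible for $x$. For $k=0$, integrate the hypothesis against $\varphi'(u)$.

Assume the claim for $k$, and let $\Psi$ be the primitive of $\varphi$ that vanishes near $-\infty$. It is admissible for every $x'$ near $x$. Differentiating $\int\xi^k\Psi(\eta-x'\xi)\,d\sigma=0$ at $x'=x$ proves the claim for $k+1$.

By polynomial approximation, $\xi^k$ can be replaced by any continuous function of $\xi$. Since $(\xi,R_x)$ is a coordinate system, the lemma follows. ■

## 3. An Exact Characterization

In Subsections 3.1 and 3.2, $\mu$ is a finite atomless measure balanced on $J$, and we assume that $\nu$ is also atomless. Atoms of $\nu$ are handled in Subsection 3.3. Let $K$ be the support of $\mu$.

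### 3.1. The Extreme Points

**Lemma 3.1:** Every line with slope in $J$ has $\mu$-measure zero, $\nu_z|_J=\nu$ for every $z\in K$, and $K$ is compact.

**Proof:** A line of positive measure contains a point $z$ with $\nu_z|_J=\nu$. If its slope were in $J$, that slope would be an atom of $\nu$. This proves the first claim. By dominated convergence, $z\mapsto\nu_z([x,x'])$ is then continuous for $x,x'\in J$, which gives the second.

Choose disjoint compact intervals $A,B\subset J$, each of $\nu$-measure greater than some $\varepsilon>0$. Choose a disc whose complement has $\mu$-measure less than $\varepsilon$. Every $z\in K$ is joined to the disc by a line with slope in $A$ and by a line with slope in $B$. Such points form a bounded set. ■

Let $\tau$ be a distribution function of $\nu$ on $J$, shifted so that its range contains $[-b,b]$ for some $b>0$. For $|t|<b$, choose $x(t)\in J$ with $\tau(x(t))=t$. The function $x(t)$ is strictly increasing. Let $\gamma(t)=(f(t),g(t))$ be a point of $K$ maximizing $R_{x(t)}$. The halfplane $H_{x(s)}(\gamma(s))$ has measure zero, so Subsection 2.2 and Lemma 3.1 give

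$$\mu\bigl(H_{x(t)}(\gamma(s))\bigr)=|t-s|\qquad(|s|,|t|<b).\tag{3.1}$$

**Lemma 3.2:** The functions $x$ and $\gamma$ are smooth, and there are constants $C_0>0$ and $\kappa$ such that

$$f'<0,\qquad x'(f')^2=C_0,\qquad g'=xf',\qquad \gamma'''=\kappa\gamma'.$$

**Proof:** Let $h>0$ with $t\pm h\in(-b,b)$, and put $d=\gamma(t+h)-\gamma(t-h)$. By (3.1), $R_{x(t')}(d)$ is positive for $t'$ slightly greater than $t$, and negative for $t'$ slightly less than $t$. Hence the first coordinate of $d$ is negative, so $f$ is strictly decreasing. Moreover,

$$g(t+h)-g(t-h)=x(t)\bigl(f(t+h)-f(t-h)\bigr)\tag{3.2}$$

whenever $x$ is continuous at $t$. The function $g(t)=x(t)f(t)+\max_K R_{x(t)}$ is bounded and measurable.

Let $\psi\not\equiv0$ be smooth, odd, nonnegative on $[0,\infty)$, and supported in a small neighborhood of $0$. At continuity points of $x$, (3.2) gives

$$\int g(t+h)\psi(h)\,dh=x(t)\int f(t+h)\psi(h)\,dh.$$

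Both integrals are smooth in $t$, and the one on the right is negative. Thus $x$ locally agrees with a smooth function outside a countable set. Being monotone, it is smooth, and (3.2) holds for all $t$.

Fix $s_1\ne s_2$. By (3.2), $\gamma(s)$ is the intersection of the lines through $\gamma(s_1)$ and $\gamma(s_2)$ with the distinct slopes $x((s+s_1)/2)$ and $x((s+s_2)/2)$. Hence $\gamma$ is smooth.

Differentiating (3.2) at $h=0$ gives $g^{(j)}=xf^{(j)}$ for odd $j$. The cases $j=1,3$ imply $x''f'+2x'f''=0$, so $x'(f')^2$ is a constant $C_0$. It is positive, because $f'\ne0$ on some interval and $x$ is strictly increasing there. In particular, $f'<0$ everywhere and $\det(\gamma',\gamma'')=C_0\neq0$.

Finally, $\gamma'''$ and $\gamma^{(5)}$ are parallel to $\gamma'$. Writing $\gamma'''=\kappa(t)\gamma'$, we get

$$\gamma^{(5)}=(\kappa''+\kappa^2)\gamma'+2\kappa'\gamma''.$$

Therefore $\kappa'=0$. ■

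### 3.2. Continuation Along the Conic

Extend $\gamma$ to all of $\mathbb R$ as a solution of $\gamma'''=\kappa\gamma'$. Then

$$\gamma(t+r)=\gamma(t)+E'(r)\gamma'(t)+E(r)\gamma''(t),$$

where $E(r)$ is $(1-\cos\omega r)/\omega^2$, $r^2/2$, or $(\cosh\omega r-1)/\omega^2$, according as $\kappa$ is $-\omega^2$, $0$, or $\omega^2$ with $\omega>0$. The curve is an ellipse, a parabola, or a branch of a hyperbola. Put $\ell=\pi/\omega$ for an ellipse and $\ell=\infty$ otherwise. Let $\lambda$ be the image under $\gamma$ of the measure $ds/2$, taken over one period for an ellipse.

For $|t|<b$ we have $R_{x(t)}(\gamma'(t))=0$ and $R_{x(t)}(\gamma''(t))=x'(t)f'(t)<0$. Thus, for finite $r\in[0,\ell]$, the halfplane

$$H(t,r):=H_{x(t)}(\gamma(t+r))=H_{x(t)}(\gamma(t-r))$$

increases with $r$. It meets the curve in the arc with parameters $(t-r,t+r)$, so $\lambda(H(t,r))=r$.

So far we have located only some extreme points of $K$. The next lemma shows that the entire conic is present, with the right mass.

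**Lemma 3.3:** The curve $\gamma$ is an ellipse, and the restriction of $\mu$ to it is $\lambda$.

**Proof:** Put $a=b/2$ and $I=(-a,a)$. Since $f$ is monotone on $(-b,b)$, we have $\ell\ge2b$. Say that a finite $L\in[a,\ell]$ is *reached* if

$$\mu(H(t,r))=r\qquad\text{for all }t\in I,\ 0\le r\le L.$$

By (3.1), $a$ is reached.

Suppose that $L$ is reached. Apply Lemma 2.2 with $X=x(I)$ and $\beta(x(t))=R_{x(t)}(\gamma(t+L))$. For $\sigma$, take $\mu$ minus the restriction of $\lambda$ to $\gamma([-a-L,a+L])$. We obtain

$$\mu=\lambda\quad\text{on }H(t,L),\text{ for every }t\in I.\tag{3.3}$$

We claim that if $L<\ell$, then $L'=\min(L+a,\ell)$ is reached. Let $0\le t<a$ and $L<r<L'$, and put $s=t-r$. Since $-a<s+L<t$, there is a $t_0\in I$ with $s\le t_0<s+L$. The point $\gamma(s)$ lies in the open halfplane $H(t_0,L)$, so it belongs to $K$ by (3.3).

The halfplanes $H_0=H(t_0,t_0-s)$ and $H_1=H(t,r)$ both have $\gamma(s)$ on their boundaries. By Lemma 3.1,

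$$\mu(H_0\triangle H_1)=t-t_0.$$

The arc $(s,2t_0-s)$ is contained in the arc $(s,2t-s)$, so (3.3) gives $\mu(H_0\setminus H_1)=\lambda(H_0\setminus H_1)=0$. Consequently

$$\mu(H_1)=\mu(H_0)+t-t_0=t-s=r.$$

The case $t<0$ is symmetric, with $s=t+r$. The value $r=L'$ follows by taking an increasing union. This proves the claim.

Since $\mu$ is finite, arbitrarily large values cannot be reached. Hence $\ell$ is finite and is reached. The halfplane $H(0,\ell)$ contains all but one point of the ellipse, and (3.3) completes the proof. ■

**Lemma 3.4:** If $\mu$ is a probability measure, then it is the average of finitely many ellipse laws on distinct homothetic ellipses. The slope between independent points from two different components is almost surely outside $J$.

**Proof:** Let $J'=x(I)$ and $\mu'=\mu-\lambda$. By Lemma 3.3, $\mu'$ is nonnegative and gives no mass to the ellipse.

The chord from $\gamma(s)$ to $\gamma(2t-s)$ has slope $x(t)$. So at every point $z$ of the ellipse, $\lambda$ alone accounts for all of $\nu_z|_{J'}$. Thus $(\lambda\times\mu')$-almost no pair has its slope in $J'$. By Fubini's theorem, $\mu'$ is either zero or balanced on $J'$ with the measure $\nu|_{J'}$.

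In the latter case we repeat the construction for $\mu'$, with the same $\tau$ and a smaller $b$. The function $x(t)$ is unchanged near $0$. By Lemma 3.2, it determines $\gamma'$ near $0$ up to a positive constant factor. The new ellipse is therefore homothetic to the first and has the same $\ell$. Each step removes mass $\ell$, so the process ends after $k=1/\ell$ steps.

Let $\nu_E$ be the slope distribution common to these $k$ ellipse laws. Two distinct ellipses have finitely many common tangents. Hence, for all but finitely many $x\in J$, the upper supporting line of $K$ with slope $x$ meets only one ellipse, at a point $z$. Lines through $z$ with slope near $x$ miss the other ellipses, so $\nu=\nu_z=\nu_E/k$ near $x$.

As $\nu$ is atomless, $\nu=\nu_E/k$ on all of $J$. Each point receives this much from its own component, and so receives nothing from the others. ■

### 3.3. Degeneracies

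**Lemma 3.5:** Let $\mu$ be an atomless probability measure balanced on $J$, and suppose that $\nu$ has an atom at $x_0$. Then $\mu$ is carried by finitely many lines of slope $x_0$ and of equal mass, and $\nu(J\setminus\{x_0\})=0$.

**Proof:** After a shear we may take $x_0=0$. Almost every point lies on a horizontal line of mass $\nu(\{0\})$, which proves the first claim.

On the highest of these lines choose $z$ to the left of $z'$ with $\nu_z|_J=\nu_{z'}|_J=\nu$. For $w$ on a lower line, let $\rho(w)$ and $\rho'(w)$ be the reciprocals of the slopes of $zw$ and $z'w$. Then $\rho(w)<\rho'(w)$.

For positive $x\in J$, both $\{\rho>1/x\}$ and $\{\rho'>1/x\}$ have measure $\nu((0,x))$. Hence $\{\rho\le1/x<\rho'\}$ has measure zero. These sets, for rational $x$, cover all $w$ for which $zw$ has a positive slope in $J$. Thus $\nu(J\cap(0,\infty))=0$. Negative slopes are treated symmetrically. ■

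We can now state the characterization.

**Theorem 3.6:** Let $p_1,p_2,p_3$ be independent points with atomless distribution $\mu$, and let $J$ be an open interval with $\Pr(s_{12}\in J)>0$. The slopes $s_{12},s_{13}$, censored outside $J$, are independent if and only if $\mu=(\mu_1+\cdots+\mu_k)/k$ for probability measures $\mu_i$ such that:

(1) either the $\mu_i$ lie on distinct parallel lines with slope in $J$, or they are ellipse laws on distinct homothetic ellipses; and

(2) for $i\ne j$, the slope between independent points from $\mu_i$ and $\mu_j$ is almost surely outside $J$.

**Proof:** Necessity follows from Lemmas 2.1, 3.4, and 3.5. Conversely, by (2), at almost every point only its own component contributes slopes in $J$. By (1) and Subsection 2.1, this contribution is the same at all points. So $\mu$ is balanced, and Lemma 2.1 applies. ■

Every $k$ occurs. For example, take $J=(-1,1)$ and $k$ circles placed far apart along a vertical line.

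**Corollary 3.7:** For independent points with a common atomless distribution $\mu$, the slopes $s_{12}$ and $s_{13}$ are independent if and only if $\mu$ lies on a line or is an ellipse law.

**Proof:** If $s_{12}=\infty$ almost surely, then $\mu$ lies on a vertical line and the slopes are constant. Otherwise apply Theorem 3.6 with $J=\mathbb R$. The components in (1) give no mass to vertical lines, so (2) forces $k=1$. ■

## 4. Stability for Finite Sets

Let $P$ be a set of $n\ge3$ points, no three collinear. For an interval $A$ of the projective line of slopes, let $N_i(A)=\#\{j\ne i:s_{ij}\in A\}$. These are the per-line counts maintained by the algorithm of [7]. Identifying the plane with $\mathbb C$, define

$$\Delta(P)=\frac1n\max_{i,j,A}|N_i(A)-N_j(A)|,\qquad
D(P)=\inf\frac1n\sum_{k=1}^n\bigl|Mp_k-e^{2\pi \mathrm ik/n}\bigr|.$$

The infimum is over nonsingular affine maps $M$ and orderings of $P$. Intervals may be open, closed, or half-open. Both quantities are affine invariants.

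We always have $\Delta(P)\ge1/n$. Otherwise every point sees the same $n-1$ slopes. Both supporting lines with each of these slopes then contain an edge of the convex hull, giving $2(n-1)\le n$, which is false.

Put $\delta=3\Delta(P)$ and $\varepsilon=3\pi\delta$. In Lemmas 4.1–4.4 we assume that $\delta<1/100$. All constants in the $O$-notation are absolute.

### 4.1. Ranks of Extreme Points

Rotate a unit vector counterclockwise. In each half-turn it becomes perpendicular to the $n-1$ lines $p_1p_j$, one at a time. Choose its speed so that consecutive events of this kind are $\pi/(n-1)$ apart in time, and call the vector $v(t)$. Then $v$ is continuous and $v(t+\pi)=-v(t)$.

In this section, $\gamma(t)$ denotes a point of $P$ maximizing $\langle\cdot,v(t)\rangle$, chosen with period $2\pi$. Let $\|t\|$ be the distance from $t$ to $2\pi\mathbb Z$, and put

$$r_t(p)=\tfrac1n\#\{q\in P:\langle q-p,v(t)\rangle>0\}.$$

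**Lemma 4.1:** For all $s,t$, we have $\bigl|r_t(\gamma(s))-\|t-s\|/\pi\bigr|\le\delta$. Consequently,

$$\|t-s\|+2\pi\delta<\|t-s'\|\quad\Longrightarrow\quad\langle\gamma(s)-\gamma(s'),v(t)\rangle>0.\tag{4.1}$$

**Proof:** We may take $|t-s|\le\pi$. Let $\gamma(s)=p_i$. No point is beyond $p_i$ at time $s$. So $nr_t(p_i)=N_i(A)$, where $A$ is the interval of slopes swept between times $s$ and $t$, with a suitable choice of endpoints.

By construction, $N_1(A)$ is within $1$ of $(n-1)|t-s|/\pi$. Hence $N_i(A)$ is within $n\Delta(P)+2\le n\delta$ of $n|t-s|/\pi$. For (4.1), note that a smaller rank implies a larger projection. ■

### 4.2. Finding the Ellipse

The ellipse will be the first harmonic of $\gamma$:

$$c(t)=\frac1\pi\int_{-\pi}^{\pi}\gamma(t+h)\cos h\,dh=\mathbf a\cos t+\mathbf b\sin t.$$

Its derivative is $c'(t)=\frac1\pi\int_{-\pi}^{\pi}\gamma(t+h)\sin h\,dh$. Let $W(t)>0$ be the width of $P$ in direction $v(t)$.

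**Lemma 4.2:** For every $t$,

$$\langle c(t),v(t)\rangle\ge\frac{W(t)}{2\pi},\qquad |\langle c'(t),v(t)\rangle|\le\frac{2\varepsilon W(t)}{\pi}.$$

**Proof:** Fix $t$. Put $y(h)=\langle\gamma(t+h),v(t)\rangle$ and $Y(h)=y(h)+y(-h)$. By convexity of the hull, $y$ is nondecreasing on $[-\pi,0]$ and nonincreasing on $[0,\pi]$. So $Y$ is nonincreasing on $[0,\pi]$, and $Y(0)-Y(\pi)=2W(t)$.

We first show that the width is not concentrated near the two extremes. Put $u(h)=\langle\gamma(t+h),v(t+\pi/2)\rangle$, which is nondecreasing on $[-\pi/2,\pi/2]$. Write $v(t+\pi/8)=Av(t)+Bv(t+\pi/2)$, where $A,B>0$.

Apply (4.1) at time $t+\pi/8$ to the pairs $(t+\pi/6,\ t)$ and $(t-\pi/6,\ t+\pi/2)$. In each pair the two distances differ by $\pi/12>2\pi\delta$. This gives the outer inequalities in

$$A\bigl(y(0)-y(\tfrac\pi6)\bigr)<B\bigl(u(\tfrac\pi6)-u(0)\bigr)\le B\bigl(u(\tfrac\pi2)-u(-\tfrac\pi6)\bigr)<A\bigl(y(-\tfrac\pi6)-y(\tfrac\pi2)\bigr).$$

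Divide by $A$ and add the mirror-image inequality. Then repeat the argument with $t+\pi$ in place of $t$. The results are

$$Y(0)-Y(\tfrac\pi6)\le Y(\tfrac\pi6)-Y(\tfrac\pi2),\qquad Y(\tfrac{5\pi}6)-Y(\pi)\le Y(\tfrac\pi2)-Y(\tfrac{5\pi}6).$$

Together they imply $Y(\pi/6)-Y(5\pi/6)\ge W(t)$. Therefore

$$\langle c(t),v(t)\rangle=\frac1\pi\int_0^{\pi/2}\bigl(Y(h)-Y(\pi-h)\bigr)\cos h\,dh\ge\frac{W(t)}\pi\sin\frac\pi6,$$

which is the first bound.

For the second, set $Y(h)=Y(\pi)$ for $h>\pi$. If $0\le h\le\pi-\varepsilon$, then (4.1) gives $y(-h)>y(h+\varepsilon)$ and $y(h)>y(-h-\varepsilon)$. Hence

$$|y(h)-y(-h)|\le Y(h)-Y(h+\varepsilon).$$

This also holds for $\pi-\varepsilon<h\le\pi$, since $y(\pi)$ is the minimum of $y$. The integral of the right side over $[0,\pi]$ is at most $2\varepsilon W(t)$. The formula for $c'$ now gives the bound. ■

In particular $c(t)$ never vanishes, so $\mathbf a$ and $\mathbf b$ are linearly independent. Apply the affine map after which $\gamma$ has mean zero and $c(t)=e^{\mathrm it}$. Transform $v(t)$ as a linear functional, and rescale it to unit length. Lemmas 4.1 and 4.2 remain valid, and $v(t)$ still ranges over all unit vectors.

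By Lemma 4.2, every width is now at most $2\pi$. Also, the angle between $v(t)$ and $e^{\mathrm it}$ is acute, with tangent at most $4\varepsilon$. Thus

$$\operatorname{diam}P\le2\pi,\qquad|v(t)-e^{\mathrm it}|\le4\varepsilon.\tag{4.2}$$

We keep this normalization in the next two lemmas.

**Lemma 4.3:** For every $s$, $|\gamma(s)-e^{\mathrm is}|=O(\delta)$.

**Proof:** For $0\le h\le\pi$, put $t=s-h$, $s'=s-2h$, and $d=\gamma(s)-\gamma(s')$. If $\varepsilon\le h\le\pi-\varepsilon$, then (4.1) gives

$$\langle d,v(t+\varepsilon)\rangle>0>\langle d,v(t-\varepsilon)\rangle.$$

By (4.2), both vectors $v(t\pm\varepsilon)$ are within $5\varepsilon$ of $e^{\mathrm it}$, so $|\langle d,e^{\mathrm it}\rangle|\le10\pi\varepsilon$. For the remaining $h$, which form a set of length $2\varepsilon$, this quantity is at most $2\pi$. Therefore the average over $h$ of

$$2e^{\mathrm it}\langle d,e^{\mathrm it}\rangle=d+\bar d\,e^{\mathrm i(s+s')}$$

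is $O(\delta)$.

As $h$ varies, $s'$ runs through a full period. The averages of $\gamma(s')$ and $e^{\mathrm is'}$ are zero. The average of $\gamma(s')e^{-\mathrm is'}$ is $(\mathbf a-\mathrm i\mathbf b)/2=1$. So the average of the right side is exactly $\gamma(s)-e^{\mathrm is}$. ■

### 4.3. Placing the Remaining Points

**Lemma 4.4:** After a rotation and a reordering, $\frac1n\sum_k|p_k-e^{2\pi \mathrm ik/n}|=O(\delta)$.

**Proof:** Every hull vertex is a value of $\gamma$, so $|p|\le1+O(\delta)$ for all $p\in P$.

Fix $t$. The projection of $\gamma(t+h)$ on $v(t)$ is $\cos h+O(\delta)$. By Lemma 4.1, at least $k$ projections exceed it when $h=\pi(k/n+\delta)\le\pi$. Fewer than $k$ exceed it when $h=\pi(k/n-2\delta)\ge0$. If either value of $h$ falls outside $[0,\pi]$, the bound on $|p|$ serves instead. Using (4.2) to replace $v(t)$ by $e^{\mathrm it}$, we conclude that

$$\text{the $k$-th largest of the numbers }\langle p,e^{\mathrm it}\rangle\text{ is }\cos(\pi k/n)+O(\delta).\tag{4.3}$$

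Summing squares in two perpendicular directions shows that the mean of $|p|^2$ is $1+O(\delta)$. Together with the upper bound on $|p|$, this shows that the mean of $\bigl|1-|p|\bigr|$ is $O(\delta)$. Let $q_j$ be a nearest point of the unit circle to $p_j$. Then

$$\tfrac1n\textstyle\sum_j|p_j-q_j|=O(\delta).\tag{4.4}$$

It remains to show that the $q_j$ are evenly spaced. For $0\le s<2\pi$, put

$$\Phi(s)=\tfrac1n\#\{j:\arg q_j\in[0,s]\}-\tfrac{s}{2\pi},$$

and extend $\Phi$ periodically. Moving one of $n$ real numbers by a distance $d$ changes their empirical distribution function by $d/n$ in the $L_1$ norm. So (4.3), (4.4), and $1/n\le\delta$ give

$$\int_{-1}^1\Bigl|\tfrac1n\#\{j:\langle q_j,e^{\mathrm it}\rangle>y\}-\tfrac{\arccos y}{\pi}\Bigr|\,dy=O(\delta).$$

With $y=\cos h$, this reads

$$\int_0^\pi|\Phi(t+h)-\Phi(t-h)|\sin h\,dh=O(\delta).$$

Let $\Omega(u)=\int_0^{2\pi}|\Phi(s+u)-\Phi(s)|\,ds$. Integrating the last bound over $t$ gives $\int_{\pi/4}^{7\pi/4}\Omega=O(\delta)$. For $|u|\le\pi/4$, average the triangle inequality $\Omega(u)\le\Omega(u+w)+\Omega(w)$ over $w\in[\pi/2,3\pi/2]$ to obtain $\Omega(u)=O(\delta)$. Thus $\int_0^{2\pi}\Omega=O(\delta)$, and some $s_0$ satisfies

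$$\int_0^{2\pi}|\Phi(s)-\Phi(s_0)|\,ds=O(\delta).$$

List the arguments of the $q_j$ in $(s_0,s_0+2\pi]$ as $\alpha_1\le\cdots\le\alpha_n$. The mean of $|\alpha_k-(s_0+2\pi k/n)|$ equals the $L_1$ distance between the empirical distribution functions of these two sorted lists. This is at most the last integral plus $2\pi/n$. Rotating by $-s_0$ and using (4.4) finishes the proof. ■

If $\delta\ge1/100$, shrinking $P$ into the unit disc gives $D(P)\le2\le600\Delta(P)$. Combining the two cases, we have proved the following.

**Theorem 4.5:** There is an absolute constant $C$ such that every set $P$ of at least three points, no three collinear, satisfies $D(P)\le C\,\Delta(P)$.

## 5. Consequences and Tightness

### 5.1. Dependent Points and Outliers

Theorem 4.5 lets us drop the assumption that the data points are independent.

**Corollary 5.1:** Let $p_1,\ldots,p_n$, $n\geq3$, have any joint distribution under which almost surely no three are collinear. Suppose that for each $i$ the slopes $s_{ij}$, $j\ne i$, are i.i.d., with a law that does not depend on $i$. Then, with probability at least $1-2/n$,

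$$D(P)\le4C\sqrt{\ln n/(n-1)}.$$

**Proof:** The empirical distribution function of $m$ i.i.d. variables is uniformly within $u$ of the true one, except with probability at most $2e^{-2mu^2}$ (Massart 1990). Take $m=n-1$ and $u=\sqrt{\ln n/(n-1)}$, and apply a union bound over the $n$ points. Outside an event of probability at most $2/n$, every $N_i(A)$ is within $2un$ of a value independent of $i$. Hence $\Delta(P)\le4u$. ■

The theorem also tolerates outliers. Suppose that the counts $N_i$ agree to within $\Delta n$ only for the points of a subset $P'$ of size $(1-\beta)n\ge3$. Deleting the other points lowers each count by at most $\beta n$. Therefore $D(P')\le C(\Delta+\beta)/(1-\beta)$.

### 5.2. A Tight Example

**Lemma 5.2:** For every integer $k$ with $1\le k\le n/10$, there is a set $P$ of $n$ points, no three collinear, with $\Delta(P)\le5k/n$ and $D(P)\ge k/(2n)$.

**Proof:** Take a regular polygon with $N=n-k$ vertices on the unit circle. Add $k$ generic points within distance $1/16$ of the origin. By the fact in Subsection 2.1, each point sees $N\alpha/\pi$ polygon vertices, up to an error of $2$, in any interval of directions of angle $\alpha$. Hence $\Delta(P)\le(k+4)/n\le5k/n$.

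Suppose that a map $Mp=z+Bp$ matches $P$ to the $n$-th roots of unity with total distance less than $k/2$. The polygon vertices sum to zero, and the roots matched to them have a sum of modulus at most $k$. Thus $N|z|\le3k/2$, and so $|z|\le1/6$.

It follows that the mean of $|Bp|$ over the polygon is less than $2$. This mean is at least $\|B\|/2$, because the mean of $|\langle p,u\rangle|\ge\langle p,u\rangle^2$ is at least $1/2$ for every unit vector $u$. So $\|B\|\le4$.

Each added point is therefore mapped to within $1/6+1/4<1/2$ of the origin. These $k$ points alone contribute more than $k/2$ to the total distance, a contradiction. ■

## 6. Discussion

For independent data from an atomless distribution, we have determined exactly when the ordinates on each dual line are i.i.d., both globally and within a fixed interval. For finite sets with no three points collinear, we have shown that the global property is stable, with the optimal linear rate.

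In particular, suppose that the $y$-coordinate has an atomless conditional distribution given the $x$-coordinate, as with a line plus Gaussian noise of any positive variance. Such a distribution gives no mass to ellipses or to nonvertical lines. It therefore violates the hypothesis on every open interval of positive probability. The same holds for the inliers alone, after the outliers have been removed.

These results do not say that the algorithm of [7] is slow on such data. They show that an explanation of its observed speed must use a weaker property. One candidate is approximate agreement among the surviving lines only, after each is normalized by its own number of ordinates in the interval. Our theorems do not address that property. We also leave open whether Theorem 3.6 has a finite, quantitative form for short intervals.
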